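# ON THE CONSISTENCY OF MAXIMUM LIKELIHOOD ESTIMATES FOR UNIMODAL DENSITIES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Reiss (1973) proved that asymptotic maximum likelihood estimates for a family of unimodal densities bounded by a function $\psi$ are strongly $L_1$-consistent at each member $f$ with $\int f\log\psi<\infty$ and $\int f\log f>-\infty$. We derive this theorem from one pointwise inequality, the strong law of large numbers and the classical Glivenko–Cantelli theorem. The bound $\psi$ need only be Borel measurable. As a supplement we show that no integrability condition is needed for the family of all unimodal densities bounded by a given constant, which answers a question in Reiss's paper.

*Key words and phrases.* Unimodal density, asymptotic maximum likelihood estimates, level sets, Hellinger affinity, strong consistency.

## 1. Introduction

The consistency theorem of Reiss ([6], Theorem (4.2)) admits an unknown mode, unbounded densities and families which are neither closed nor convex. Its proof constructs a locally compact space of unimodal functions from the Lévy metric, verifies semicontinuity and measurability properties, extends a theorem on minimum contrast estimates, and finally compares the new metric with the $L_1$-metric. Later general theorems of this kind (Chafaï and Concordet [2], Royset and Wets [7]) also require a suitable topology on the family. Another route leads through the Hellinger distance and a uniform law of large numbers, obtained from entropy conditions (van de Geer [8]) or preservation theorems (van der Vaart and Wellner [9]).

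The simplest related argument known to us, and the closest to ours, is that of Pal, Woodroofe and Meyer ([4], Theorem 3.1). They replace $\log g$ by $\log(b+g)$, integrate by parts, estimate two bias terms caused by $b$, and let $b\to0$. Their theorem concerns exact maximizers and restricts the growth of the supremum of the estimate. To reach Reiss's theorem in this way one must add a truncation from above.

In Section 2 we replace a candidate density $g$ by $\max\{g,e^{-2}f\}$, where $f$ is the true density. This causes no bias term. Since $f$ is itself unimodal, the level sets of the maximum consist of at most four intervals, and a single cut-off then yields the uniform law. No compactness, entropy or integration by parts is used. Truncating the likelihood ratio from below is a device of Wong and Shen [11], the inequality $\log r\le2(\sqrt r-1)$ is standard here (see [4], [8]), and so is integration over level sets (see Kur, Dagan and Rakhlin [3]). The simplification comes from combining them.

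Section 3, which is not needed for the main theorem, settles the question raised after Corollary (4.6) of [6]. The existence of measurable estimates, the other subject of [6], is neither used nor treated.

Our notation is as follows. Lebesgue measure is denoted by $\lambda$, the measure with density $f$ by $P_f$, and the integral $\int h\,dQ$ by $Qh$. For $\mathbf x=(x_i)\in\mathbb R^{\mathbb N}$, $P_n$ is the empirical measure of $x_1,\dots,x_n$. Put
$$d_1(f,g)\equiv\int|f-g|\,d\lambda,\qquad \rho(f,g)\equiv\int\sqrt{fg}\,d\lambda .$$
For probability densities, the Cauchy–Schwarz inequality applied to $|\sqrt f-\sqrt g|(\sqrt f+\sqrt g)$ gives
$$d_1(f,g)^2\le 8\,(1-\rho(f,g)).\tag{1.1}$$

We call $g:\mathbb R\to[0,\infty]$ unimodal with mode $m$ if it is non-decreasing to the left of $m$ and non-increasing to the right of $m$. The value $g(m)$ is arbitrary. Let $\mathscr U_k$ be the class of all $g:\mathbb R\to[0,\infty]$ such that each level set $\{g>s\}$, $s>0$, is a union of at most $k$ intervals. Unimodal functions belong to $\mathscr U_2$, because $\{g>s\}\cup\{m\}$ is an interval.

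**(1.2)** Let $\mathscr H$ be a family of probability densities. Maps $\varphi_n:\mathbb R^{\mathbb N}\to\mathscr H$, depending on $x_1,\dots,x_n$ only, are *asymptotic maximum likelihood (a.m.l.) estimates* if, for every $\mathbf x$,
$$\delta_n\equiv\Big(\prod_{i=1}^n\varphi_n(\mathbf x)(x_i)\Big)^{-1/n}-\inf_{g\in\mathscr H}\Big(\prod_{i=1}^n g(x_i)\Big)^{-1/n}\longrightarrow0 .$$
They are *strongly consistent* for $f$ if $d_1(\varphi_n(\mathbf x),f)\to0$ for $P_f^{\mathbb N}$-almost all $\mathbf x$.

These are the definitions of [6]. We write $\varphi_n$ for $\varphi_n(\mathbf x)$.

## 2. Consistency

The following is Theorem (4.2) of [6], without the upper semicontinuity of $\psi$ and without the standing assumption (4.1) made there on versions of densities.

**(2.1) THEOREM.** *Let $\psi:\mathbb R\to[0,\infty]$ be Borel measurable, and let $\mathscr H$ be a family of unimodal probability densities $g\le\psi$. Let $f\in\mathscr H$ satisfy*

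(a) $\int f\log\psi\,d\lambda<\infty$,

(b) $\int f\log f\,d\lambda>-\infty$.

*Then every sequence of a.m.l. estimates for $\mathscr H$ is strongly consistent for $f$.*

The proof rests on one lemma, of which it uses the case $k=2$.

**(2.2) LEMMA.** *Let $f\in\mathscr U_k$ be a probability density, $P\equiv P_f$, and let $\psi\ge f$ be Borel measurable with $P\log(\psi/f)<\infty$. For $P^{\mathbb N}$-almost all $\mathbf x$ there are numbers $\varepsilon_n\to0$ such that*
$$P_n\log(g/f)+2\,(1-\rho(f,g))\le\varepsilon_n$$
*for all $n$ and all integrable $g\in\mathscr U_k$ with $g\le\psi$.*

PROOF. We work on the set $\{f>0,\ \psi<\infty\}$, which carries $P$ and, almost surely, every $P_n$. Put $u\equiv\max\{g,e^{-2}f\}$ and $v\equiv\log(u/f)$. Then $-2\le v\le\log(\psi/f)$, so $v$ is $P$-integrable. For $r\ge0$, both $\log r$ and $-2$ are at most $2(\sqrt r-1)$. Hence
$$\log(g/f)\le v\le2\big(\sqrt{g/f}-1\big).\tag{2.3}$$
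Integrating the first inequality with respect to $P_n$ and the second with respect to $P$, we get
$$P_n\log(g/f)+2\,(1-\rho(f,g))\le(P_n-P)v .$$

To bound the right side, write
$$v(x)=\int_{-\infty}^{\infty}\big(I_{\{u>e^t\}}(x)-I_{\{f>e^t\}}(x)\big)\,dt$$
and split the integral at $|t|=K\in\mathbb N$. The integrand has modulus at most $1$ and vanishes for $t$ outside $J(x)\equiv[\log f(x)-2,\ \log\psi(x)]$. So the part with $|t|>K$ has modulus at most
$$r_K(x)\equiv\lambda\big(J(x)\setminus[-K,K]\big).$$
The set $\{u>e^t\}=\{g>e^t\}\cup\{f>e^{t+2}\}$ consists of at most $2k$ disjoint intervals, and $\{f>e^t\}$ of at most $k$. Let $D_n$ be the supremum of $|P_n(A)-P(A)|$ over all intervals $A$. Fubini's theorem, applied to the part with $|t|\le K$, gives
$$(P_n-P)v\le 6kK D_n+P_nr_K+Pr_K.\tag{2.4}$$

This bound does not involve $g$. Let $\varepsilon_n$ be its infimum over $K\in\mathbb N$. Almost surely, $D_n\to0$ by the Glivenko–Cantelli theorem and $P_nr_K\to Pr_K$ for all $K$ by the strong law. Then $\limsup_n\varepsilon_n\le2Pr_K$ for all $K$. Finally $Pr_K\to0$ by dominated convergence, since $r_K\downarrow0$ and $r_K\le2+\log(\psi/f)$. ∎

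PROOF OF THEOREM (2.1). Since $f\le\psi$, conditions (a) and (b) make $\log f$ and $\log\psi$ integrable under $P\equiv P_f$. Thus (2.2) applies. Moreover, almost surely $0<f(x_i)\le\psi(x_i)<\infty$ for all $i$, and $P_n\log f$ has a finite limit.

For any $q\in\mathscr H$ which is positive at $x_1,\dots,x_n$, definition (1.2) gives $\exp(-P_n\log\varphi_n)\le\exp(-P_n\log q)+\delta_n$. Multiply by $\exp(P_n\log q)$ and use $1-y\le e^{-y}$ to obtain
$$P_n\log(\varphi_n/q)\ge-\delta_n\exp(P_n\log q).\tag{2.5}$$
Now (1.1), (2.2) with $g=\varphi_n$, and (2.5) with $q=f$ yield
$$\tfrac14\,d_1(\varphi_n,f)^2\le2\,(1-\rho(f,\varphi_n))\le\varepsilon_n+\delta_n\exp(P_n\log f)\longrightarrow0 .\qquad∎$$

We add some comments on the method. The exceptional null set depends only on $f$ and $\psi$, so the estimates need not be measurable. The constant $e^{-2}$ is the largest for which (2.3) holds, as one sees at points where $g=0$.

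The customary average $(g+f)/2$ (see Birgé and Massart [1]) could not replace the maximum in this proof. Between the two modes it is the sum of an increasing and a decreasing function, and its level sets may have any number of components.

For exact maximum likelihood estimates we have $P_n\log(\varphi_n/f)\ge0$. In that case (2.2) shows that (a) and (b) can be replaced by the single condition $\int f\log(\psi/f)\,d\lambda<\infty$.

## 3. Uniformly bounded densities

A unimodal probability density $g$ with mode $m$ satisfies
$$g(x)\le1/|x-m|.\tag{3.1}$$
Hence Corollaries (4.5) and (4.6) of [6] are the cases $\psi(x)=1/|x-a|$ and $\psi\equiv S$ of Theorem (2.1). Reiss asked whether condition (b) can be dropped in the second case. It can, and we know of no earlier proof.

We compare the estimate with a mixture of itself and $f$, an idea due to Wang [10] and Pfanzagl [5]. As the family is not convex, the mode of the estimate must first be moved.

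**(3.2) THEOREM.** *Let $0<S<\infty$, and let $\mathscr H_S$ consist of all unimodal probability densities $g\le S$. Every sequence of a.m.l. estimates for $\mathscr H_S$ is strongly consistent for every $f\in\mathscr H_S$.*

PROOF. After a translation, $f$ has mode $0$. Let $P\equiv P_f$, and choose $\beta>0$ such that $B\equiv\{f>\beta\}$ has $P(B)>2/3$. Almost every $\mathbf x$ has the following properties: $f(x_i)>0$ for all $i$; $P_n(B)\ge2/3$ for large $n$; and, for every $N\in\mathbb N$, the conclusion of (2.2) holds with $k=4$ and $\psi=Nf$. Fix such an $\mathbf x$, and let $m_n$ be a mode of $\varphi_n$.

(i) Let $h_n$ equal $S$ on the closed interval with endpoints $0$ and $m_n$, and $\varphi_n$ elsewhere. Then $h_n$ is unimodal with mode $0$, $\varphi_n\le h_n\le S$, and
$$1\le\int h_n\,d\lambda\le c_n\equiv1+S|m_n| .$$
For $0<\eta<1$ the density $q_n\equiv(1-\eta)f+\eta h_n/\!\int h_n\,d\lambda$ therefore belongs to $\mathscr H_S$. From $q_n\ge(1-\eta)f$ and $q_n\ge\eta\varphi_n/c_n$ we get
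$$(1-\eta)\,\varphi_n/q_n\le\min\{\varphi_n/f,\ c_n/\eta\}\qquad\text{on }\{f>0\}.$$
Inequality (2.5) used only (1.2) and the finiteness of $\psi(x_i)$, so it applies to $q=q_n$. As $q_n\le S$, it gives
$$P_n\log\min\{\varphi_n/f,\ c_n/\eta\}\ge\log(1-\eta)-S\delta_n.\tag{3.3}$$

(ii) The sequence $(m_n)$ is bounded. Indeed, $B\subset[-1/\beta,1/\beta]$ by (3.1). If $|m_n|\ge2/\beta$, then (3.1) also gives $\varphi_n/f\le2/(\beta|m_n|)\le1$ on $B$. If in addition $n$ is large, the left side of (3.3) with $\eta=1/2$ is at most
$$\tfrac23\log\frac{2}{\beta|m_n|}+\tfrac13\log\big(2+2S|m_n|\big).$$
Along a subsequence with $|m_n|\to\infty$ this would tend to $-\infty$, contradicting (3.3).

(iii) Given $\eta$, choose an integer $N\ge\sup_nc_n/\eta$ and put $g_n\equiv\min\{\varphi_n,Nf\}$. Each level set of $g_n$ is the intersection of a level set of $\varphi_n$ and one of $f$, so $g_n\in\mathscr U_4$. By (2.2) with $\psi=Nf$, and by (3.3),
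$$2\,(1-\rho(f,\varphi_n))\le2\,(1-\rho(f,g_n))\le\varepsilon_n-P_n\log(g_n/f)\le\varepsilon_n+S\delta_n-\log(1-\eta).$$
Let $n\to\infty$, then $\eta\to0$, and apply (1.1). ∎

Step (i) uses the fact that $\mathscr H_S$ contains all unimodal densities bounded by $S$. Unlike Theorem (2.1), Theorem (3.2) makes no assertion about arbitrary subfamilies.
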